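# On the Components of the Set of Stabilizing Feedback Gains for Systems with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizing output feedback gains of a single-input-single-output (SISO) system with $n$ states form at most $\lceil n/2\rceil$ intervals. This work determines how far this bound can be lowered when the zeros are prescribed. In continuous time, for a numerator $r$ of degree $m$ and every order $n>3m$, the largest possible number of intervals is exactly $1+\nu(r)$, where the index $\nu(r)\le m/2$ is defined by Pick matrices of $r$. For single-input systems with several outputs, we characterize the numerators that admit a bound independent of $n$. For all other numerators, we construct denominators for which the number of components grows at least linearly in $n$. In particular, the stabilizing PID gains of a plant with no zeros can form arbitrarily many components. The same construction answers a question of Debus, Riener and Schabert on Hurwitz slices. Discrete-time counterparts are also given.

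## I. Introduction

A design method that adjusts a feedback gain continuously, while keeping the loop stable, never leaves the connected component in which it starts. The number of components of the set of stabilizing gains therefore matters both for classical gain tuning and for direct policy search. Bu, Mesbahi and Mesbahi [1] proved that this number is at most $\lceil n/2\rceil$ for a SISO system of order $n$, and gave examples of orders three and four that attain the bound. Estimates in terms of the order also appear in the literature on $D$-decomposition [2], [3].

With many gains, there can be exponentially many components [4], [5], and even single-input systems can encode NP-hard problems [6], [7]. In these constructions the zeros are designed together with the poles. Many plants of high order, however, have few zeros or none, and it is natural to ask how many components the poles alone can create.

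The closest earlier result is due to Rantzer [8], who characterized the *convex directions*. These are the numerators for which the stabilizing gains form an interval whatever the denominator. For proportional-integral-derivative (PID) control, the stabilizing set is known to be a union of convex polygons once the proportional gain is fixed [9], [10]. Disconnected examples, for plants with zeros, can be found in [11], and Violet [12] records the number of PI and PID stability regions as unknown. Plants with no zeros lead to polynomials whose leading coefficients are fixed. Debus, Riener and Schabert [13, §3.2] ask whether such a slice of the weakly Hurwitz polynomials is always connected.

This paper fixes the numerators and maximizes the number of components over the denominator. We attach to each polynomial $r$ an index $\nu(r)$, which is at most half the number of its open left half-plane zeros. A continuous-time SISO system with numerator $r$ has at most $1+\nu(r)$ stabilizing intervals. We construct a denominator attaining this number for every order $n>\deg r$ with $n\ge6\nu(r)$, and for every $n>\deg r$ if $r$ is Hurwitz. Rantzer's criterion is the case $\nu(r)=0$. The value $\lceil n/2\rceil$ is the opposite extreme, reached by every Hurwitz numerator of degree $n-1$.

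We then show that this improvement survives additional outputs in exactly two situations. A bound independent of the order exists if all linear combinations of the numerators are convex directions, or if all ratios of the numerators are real on the imaginary axis. In every other case, a system with one input and $p$ outputs can have at least $\lfloor n/6\rfloor-4p$ components. This includes PID control of plants with any prescribed nonzero zeros, or with no zeros, and the construction gives a negative answer to the question in [13].

Discrete time behaves differently in one respect. There, a SISO system with prescribed zeros has at most one stabilizing interval once its order is large enough.

In §II we introduce the index and an interpolation lemma. Hurwitz and Schur stabilizing gains are treated in §III and §IV, respectively, and §V lists what remains open.

## II. Notation and Preliminaries

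Polynomials are real unless noted otherwise, and $\mathbb H_-$ is the open left half-plane. A polynomial is *stable* if its leading coefficient is positive and all its zeros lie in $\mathbb H_-$.

Consider a controllable system
$$\dot x=Ax+bu,\qquad y=Cx,$$
with $n$ states, one input and $p$ linearly independent outputs. Write $C(sI-A)^{-1}b=(r_1,\dots,r_p)^\top/d$, where $d=\det(sI-A)$. The feedback $u=-k^\top y$ gives the characteristic polynomial $d+\sum_jk_jr_j$. We identify $k$ with the element $q=\sum_jk_jr_j$ of the *numerator space* $\mathcal V=\operatorname{span}(r_1,\dots,r_p)$.

By the controllable canonical form, every monic $d$ of degree $n$ and every $p$-dimensional space of polynomials of lower degree arise in this way. Multiplying $d$ by a positive constant only rescales the gains, so we do not require $d$ to be monic. For $\deg d\le n$, put
$$\mathcal H=\mathcal H_n(d,\mathcal V)=\{q\in\mathcal V:\ d+q\text{ is stable of degree }n\}.$$
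Let $N_n(\mathcal V)$ be the largest number of connected components of $\mathcal H$ over all such $d$. We write $N_n(r)$ when $\mathcal V=\operatorname{span}(r)$.

We call $n$ *admissible* for $\mathcal V$ if every nonzero member of $\mathcal V$ has degree at most $n$ and fewer than $n$ zeros in $\mathbb H_-$. This is automatic for the systems above. Numerators of degree $n$ are needed only in §IV.

For a polynomial $r$ and real $x$ with $r(ix)\ne0$, let $\phi_r(x)=\arg r(ix)$ and $B_r(x)=e^{2i\phi_r(x)}$. Define the Hermitian kernel
$$K_r(x,y)=\frac{B_r(x)\overline{B_r(y)}-1}{2i(x-y)},\qquad K_r(x,x)=\phi_r'(x).$$
For a finite set $\Omega$ of frequencies $\omega>0$ with $r(i\omega)\neq0$, the *Pick matrix* is
$$\Pi_r(\Omega)=\big[K_r(x,y)\big]_{x,y\in\Omega\cup-\Omega}.$$
We say that $\Omega$ is *positive* for $r$ if $\Pi_r(\Omega)$ is positive definite. The empty set is positive. Positivity passes to subsets and persists under small changes of the frequencies. The *index* is
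$$\nu(r)=\max\{|\Omega|:\Omega\text{ is positive for }r\},\qquad \nu(\mathcal V)=\max_{0\ne r\in\mathcal V}\nu(r).$$
A single frequency $\omega$ is positive exactly when
$$\phi_r'(\omega)>\frac{|\sin2\phi_r(\omega)|}{2\omega}.\tag{1}$$
Thus $\nu(r)=0$ is Rantzer's condition for a convex direction [8].

We say that $\mathcal V$ is *in phase* if the ratio of any two nonzero members is an even function, that is, real on the imaginary axis. All nonzero members then have the same rational function $B_r$, and hence the same index. Every one-dimensional space is in phase.

**Lemma II.1.** *If $r$ has $m_-$ zeros in $\mathbb H_-$, then $\Pi_r(\Omega)$ has at most $m_-$ positive eigenvalues. If $r$ is stable of degree $m$, then $\Pi_r(\Omega)$ is positive semidefinite of rank $\min(2|\Omega|,m)$. Hence $\nu(r)\le\lfloor m_-/2\rfloor$, with equality for stable $r$.*

*Proof.* The kernel makes sense for complex polynomials, and
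$$K_{fg}(x,y)=K_f(x,y)+B_f(x)\overline{B_f(y)}\,K_g(x,y).$$
Applying this to the linear factors $s-\lambda_l$ of $r$ gives
$$K_r(x,y)=\sum_l(-\operatorname{Re}\lambda_l)\,e_l(x)\overline{e_l(y)},\qquad e_l(x)=\frac{\prod_{j<l}(ix-\lambda_j)}{\prod_{j\le l}(-ix-\bar\lambda_j)}.$$
The first claim follows.

Over their common denominator, the $e_l$ have numerators $\prod_{j<l}(s-\lambda_j)\prod_{j>l}(-s-\bar\lambda_j)$, where $s=ix$. For stable $r$ these are linearly independent: evaluate a linear relation at $\lambda_1$, divide by $s-\lambda_1$, and repeat. They therefore span the complex polynomials of degree less than $m$, which gives the rank. ∎

Call $\omega>0$ *regular* for $r$ if $r(i\omega)$ is neither real nor purely imaginary. If $\nu(r)\ge1$, then $r$ is neither even nor odd, so all but finitely many frequencies are regular.

The next lemma is a real form of boundary Nevanlinna–Pick interpolation [14]. We prove it with the Loewner matrix realization of [15].

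**Lemma II.2.** *Let $\omega_1,\dots,\omega_L$ be distinct regular frequencies for $r$, with $\{\omega_1,\dots,\omega_h\}$ positive. For every $n'\ge2L$ there is a stable $f$ of degree $n'$ such that $f(i\omega_j)/r(i\omega_j)$ is real for all $j$, and $\phi_f'(\omega_j)<\phi_r'(\omega_j)$ for $j\le h$.*

*Proof.* First let $n'=2L$. List the points $\pm\omega_j$ as $x_1,\dots,x_{2L}$, and put $t_a=\tan\phi_r(x_a)\ne0$. Let $\Lambda$ be a symmetric matrix with off-diagonal entries $(t_a-t_b)/(x_a-x_b)$. Its diagonal entries will be equal at opposite points.

With diagonal entries $(\tan\phi_r)'(x_a)$, the block of $\Lambda$ on $\pm\omega_1,\dots,\pm\omega_h$ is congruent to the Pick matrix. Take the diagonal slightly smaller than this on that block, and large elsewhere. Then $\Lambda$ is positive definite.

The matrix $M$ with entries $M_{ab}=x_a\Lambda_{ab}+t_b$ is symmetric, and column $b$ of $M-x_b\Lambda$ is the vector $t=(t_a)$. If $\Lambda$ is replaced by $\Lambda-\delta I$, then $\det(M-x_b\Lambda)$ becomes a polynomial in $\delta$ with leading coefficient $\pm t_b\prod_{a\ne b}(x_a-x_b)\neq0$. After such a replacement with small $\delta>0$, all the matrices $M-x_b\Lambda$ are invertible. The function
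$$F(x)=t^\top(M-x\Lambda)^{-1}t$$
then satisfies $F(x_b)=t_b$ and $F'(x_b)=\Lambda_{bb}$. Exchanging opposite points preserves $\Lambda$ and changes the signs of $t$ and $M$, so $F$ is odd.

Simultaneous diagonalization of $M$ and $\Lambda$ gives $F(x)=\sum_lw_l/(\mu_l-x)$, with $w_l>0$ and at most $2L$ distinct real poles. Since
$$\Lambda_{ab}=\sum_l\frac{w_l}{(\mu_l-x_a)(\mu_l-x_b)}$$
has rank $2L$, there are exactly $2L$ poles. They are symmetric about $0$. Hence $F=O/E$ in lowest terms, with $E$ even of degree $2L$ and $O$ odd of lower degree.

Define the real polynomial $f$ by $f(ix)=\pm(E(x)+iO(x))$, choosing the sign that makes its leading coefficient positive. If $f(ix)=0$, then $F(x)=i$, which forces $\operatorname{Im}x>0$. So $f$ is stable, and $\tan\phi_f=F$ gives the required conditions.

For $n'>2L$, the hypotheses also hold for $r(s)(1-s/R)^{n'-2L}$ when $R$ is large. Apply the first case to this polynomial and multiply the result by $(1+s/R)^{n'-2L}$. ∎

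We also use the skew form of Bollobás's inequality.

**Theorem II.3** ([16], [17]). *Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be sets with $|A_j|\le a$ and $|B_j|\le p$. If $A_j\cap B_j=\emptyset$ for all $j$, and $A_i\cap B_j\ne\emptyset$ for $i<j$, then $N\le\binom{a+p}{p}$.*

## III. Components of the Set of Hurwitz Stabilizing Gains

In this section we (a) bound the number of components for numerators in phase, (b) construct denominators whose stabilizing sets follow prescribed inequalities, (c) settle the SISO case, and (d) decide which numerator spaces admit a bound independent of the order. Throughout, $n$ is admissible for $\mathcal V$ and $p=\dim\mathcal V$.

### A. An upper bound for numerators in phase

The root count below is the generalized Hermite–Biehler argument [9]. The use of Theorem II.3 is modeled on Alon and Kalai's proof of the upper bound theorem [18].

**Lemma III.1.** *If $\mathcal V$ is in phase, then $N_n(\mathcal V)\le\binom{\nu(\mathcal V)+p}{p}$.*

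*Proof.* Assume $\mathcal H\ne\emptyset$. Obtain $g$ from a nonzero member of $\mathcal V$ by removing all factors $s^2+\omega^2$ with $\omega>0$. Then $\nu(g)=\nu(\mathcal V)$. Put $P_q=d+q$ and
$$D_q(\omega)=P_q(i\omega)\overline{g(i\omega)}.$$
The polynomial $w=\operatorname{Im}D_q$ does not depend on $q$. It is not identically zero. Otherwise $P_q(s)g(-s)=P_q(-s)g(s)$, so a stable $P_q$ of degree $n$ would divide $g$, contrary to admissibility.

Let $\omega_j$ be the positive zeros of $w$. Each $\ell_j(q)=D_q(\omega_j)$ is a real affine function of $q$ that does not vanish on $\mathcal H$. Let $\mathcal C\supseteq\mathcal H$ be the convex set on which the coefficients of $1$ and $s^n$ in $P_q$ are positive. Let $\mathcal C'$ be the dense subset of $\mathcal C$ on which no $\ell_j$ vanishes. For $q\in\mathcal C'$, the polynomial $P_q$ has no imaginary zero.

We form a list of *conditions* as follows.

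- If $w$ changes sign at $\omega_j$ and has sign $\sigma_j$ just to its right, we list $\sigma_j\ell_j>0$.
- If $w$ does not change sign at $\omega_j$, we list both $\ell_j>0$ and $-\ell_j>0$.

For $q\in\mathcal C'$, let $A(q)$ be the set of violated conditions.

*Counting roots.* Let $\theta$ be a continuous argument of $D_q$ on $(0,\infty)$. The integer $\lfloor\theta/\pi\rfloor$ is constant between zeros of $w$. Across a sign change of $w$, it rises by one if the corresponding condition holds and falls by one otherwise. Across any other zero it is unchanged, and exactly one of the two conditions fails. The limits of $\theta-\pi\lfloor\theta/\pi\rfloor$ at $0$ and $\infty$ do not depend on $q\in\mathcal C'$.

The net change of $\theta$ is therefore a constant minus $2\pi|A(q)|$. It is also a constant minus $\pi u(q)$, where $u(q)$ counts the right half-plane zeros of $P_q$. Since $\mathcal H\neq\emptyset$, there is an integer $a$ with $u(q)=2(|A(q)|-a)$. Thus
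$$|A(q)|\ge a\ \text{ on }\mathcal C',\qquad\mathcal H=\{q\in\mathcal C':|A(q)|=a\}.\tag{2}$$

*Bounding $a$.* Fix $q\in\mathcal H$ and write $P=P_q$. The violated conditions belong to a set $\Omega$ of $a$ distinct frequencies. At each $\omega_j\in\Omega$ we have $B_P=B_g$ and
$$\phi_P'(\omega_j)-\phi_g'(\omega_j)=\frac{w'(\omega_j)}{\ell_j(q)}\le0.$$
So $\Pi_g(\Omega)-\Pi_P(\Omega)$ is diagonal with nonnegative entries. If $2a>n$, Lemma II.1 would give $g$ at least $n$ zeros in $\mathbb H_-$, contrary to admissibility. Hence $2a\le n$, and $\Pi_P(\Omega)$ is positive definite. So is $\Pi_g(\Omega)$, and therefore $a\le\nu(\mathcal V)$.

*Counting components.* Let $A_1,\dots,A_N$ be the distinct values of $A(q)$ on $\mathcal H$. Each value is taken on a convex set, so it suffices to bound $N$.

Take the conditions outside $A_j$ and the two inequalities defining $\mathcal C$, and replace "$>0$" by "$\ge\delta$" in each. For a common small $\delta>0$, this defines nonempty closed polyhedra $Q_j$. They are pairwise disjoint. Indeed, near a point of $Q_i\cap Q_j$ with $i\neq j$ there would be $q\in\mathcal C'$ with $A(q)\subseteq A_i\cap A_j$, contradicting (2).

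Let $q_j$ be the point of least Euclidean norm in $Q_j$, numbered so that $\|q_1\|\le\dots\le\|q_N\|$. By the optimality conditions and Carathéodory's theorem, $q_j$ is the unique point of least norm subject to some $p$ or fewer of the inequalities of $Q_j$. Let $B_j$ consist of the listed conditions among these. Then $A_j\cap B_j=\emptyset$.

If $i<j$ and $A_i\cap B_j=\emptyset$, then $q_i$ satisfies the selected inequalities. This forces $q_i=q_j$, which is impossible. Theorem II.3 now gives $N\le\binom{a+p}{p}$. ∎

### B. Constructing the denominator

Fix a nonzero $r\in\mathcal V$. Let $\mathcal V_1=\{q\in\mathcal V:q/r\text{ is even}\}$, choose a complement $\mathcal V_2$, and write $v=v_1+v_2$ accordingly. When $r(i\omega)\ne0$, define the real linear functionals
$$\xi_\omega(v)=\frac{v_1(i\omega)}{r(i\omega)},\qquad\eta_\omega(v)=\operatorname{Im}\frac{v_2(i\omega)}{r(i\omega)}.$$

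Our starting point is the example in [1] whose root locus touches the imaginary axis from the left. The construction has three ingredients.

1. Lemma II.2 makes the root locus in the direction $r$ tangent to the axis at many frequencies at once. On a positive set, the tangency is from the left.
2. An auxiliary pole next to each frequency controls the speed and direction in which the corresponding root moves.
3. Scaling $v_1$ by $\varepsilon$ and $v_2$ by $\varepsilon^2$ turns each tangency into one explicit inequality.

Assigning one inequality to each frequency is also the principle behind the reductions in [6], [7]. Here only the denominator is at our disposal.

**Proposition III.2.** *Let $\omega_1,\dots,\omega_L$ be distinct regular frequencies for $r$, with $\{\omega_1,\dots,\omega_h\}$ positive, and let $n\ge6L$. Given $\sigma_j\in\{\pm1\}$ and $\alpha_j,\beta_j\in\mathbb R$, put*
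$$\psi_j=\sigma_j\eta_{\omega_j}+c_j\xi_{\omega_j}^2+\alpha_j\xi_{\omega_j}+\beta_j,\qquad\Psi=\min_j\psi_j,$$
*where $c_j=1$ for $j\le h$ and $c_j=0$ otherwise. Let $\mathcal K\subset\mathcal V$ be compact and let $\delta>0$. Then there are $d$ of degree $n$ and $\varepsilon>0$ such that, for $v\in\mathcal K$, the polynomial $d+\varepsilon v_1+\varepsilon^2v_2$*

- *is stable of degree $n$ if $\Psi(v)\ge\delta$;*
- *has a zero in the open right half-plane if $\Psi(v)\le-\delta$.*

*Proof.* Take $f$ of degree $n-4L$ from Lemma II.2. Put $\gamma_j=\phi_r'(\omega_j)-\phi_f'(\omega_j)$, so that $\gamma_j>0$ for $j\le h$. For $\kappa>0$ and $\tau\in\mathbb R^L$, let
$$d_0(s)=\kappa f(s)\prod_{j=1}^L(s^2+\omega_j^2)(s^2+\omega_j^2+\tau_j),\qquad G(\omega)=\frac{d_0(i\omega)}{r(i\omega)}.$$
Then $\Gamma_j:=G'(\omega_j)=\kappa\tau_ju_j(\tau)$, where $u_j$ is a real polynomial with $u_j(0)\ne0$. The map $\tau\mapsto(\tau_ju_j(\tau))_j$ is a local diffeomorphism at $0$. By taking $\kappa$ large, we can thus give the $\Gamma_j$ any prescribed nonzero values, with all $\tau_j$ small and nonzero. The imaginary zeros of $d_0$ are then simple.

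We prescribe $\operatorname{sign}\Gamma_j=-\sigma_j$ for all $j$, and $|\Gamma_j|=\gamma_j$ for $j\le h$. For $j>h$, we take $|\Gamma_j|$ so large that $|\gamma_j|\xi_{\omega_j}^2/|\Gamma_j|\le\delta/2$ on $\mathcal K$.

Let $\lambda_j=i\sqrt{\omega_j^2+\tau_j}$. Choose $\mu$ exceeding $1+|v_1(\lambda_j)/d_0'(\lambda_j)|$ for all $j$ and all $v\in\mathcal K$. Hermite interpolation at conjugate pairs of points gives real polynomials $e_1,e_2$ of degree less than $6L$ with
$$e_1(i\omega_j)=0,\qquad\frac{d}{d\omega}\frac{e_1(i\omega)}{r(i\omega)}\Big|_{\omega_j}=i|\Gamma_j|\alpha_j,$$
$$e_1(\lambda_j)=\mu\,d_0'(\lambda_j),\qquad\frac{e_2(i\omega_j)}{r(i\omega_j)}=i\sigma_j\beta_j.$$
Set $d=d_0+\varepsilon e_1+\varepsilon^2e_2$. We follow the zeros of $d+\varepsilon v_1+\varepsilon^2v_2$ as $\varepsilon\to0$. All error terms are uniform on $\mathcal K$.

The leading coefficient stays positive, and the zeros near those of $f$ stay in $\mathbb H_-$. The zero near $\lambda_j$ is
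$$\lambda_j-\varepsilon\Big(\mu+\frac{v_1(\lambda_j)}{d_0'(\lambda_j)}\Big)+O(\varepsilon^2),$$
which also lies in $\mathbb H_-$.

Write the zero near $i\omega_j$ as $i(\omega_j+\zeta)$. Its real part is $-\operatorname{Im}\zeta$. The number $\omega_j+\zeta$ solves $G+\varepsilon Z_1+\varepsilon^2Z_2=0$, where $Z_l(\omega)=(v_l+e_l)(i\omega)/r(i\omega)$. Since $v_1/r$ is real on the axis, at $\omega_j$ we have
$$Z_1=\xi_{\omega_j},\qquad\operatorname{Im}Z_1'=|\Gamma_j|\alpha_j,\qquad\operatorname{Im}Z_2=\eta_{\omega_j}+\sigma_j\beta_j.$$
Expand $G(\omega_j+\zeta)=\Gamma_j\zeta+\Delta_j\zeta^2+\cdots$. Near $\omega_j$, the quotient $G(\omega)/(\omega-\omega_j)$ is $f(i\omega)/r(i\omega)$ times a nonvanishing real function. Hence $\operatorname{Im}\Delta_j=-\gamma_j\Gamma_j$.

Substituting $\zeta=\varepsilon\zeta_1+\varepsilon^2\zeta_2+O(\varepsilon^3)$ gives
$$\zeta_1=-\xi_{\omega_j}/\Gamma_j\in\mathbb R,\qquad\Gamma_j\zeta_2=-\Delta_j\zeta_1^2-Z_1'\zeta_1-Z_2.$$
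Taking imaginary parts, we obtain
$$|\Gamma_j|\operatorname{Im}\zeta=\varepsilon^2\Big(\sigma_j\eta_{\omega_j}+\frac{\gamma_j}{|\Gamma_j|}\xi_{\omega_j}^2+\alpha_j\xi_{\omega_j}+\beta_j\Big)+O(\varepsilon^3).$$
The bracket differs from $\psi_j$ by at most $\delta/2$. The remaining zeros are conjugates of those considered, so both claims hold for small $\varepsilon$. ∎

By compactness, the conclusion persists under small changes of $d$. We may therefore take $d$ coprime to $r$, so that the resulting system is observable as well as controllable.

### C. Connected components for SISO systems

For stable numerators, a direct construction reaches the smallest orders.

**Proposition III.3.** *Let $g$ be stable of degree $m$, let $\nu=\lfloor m/2\rfloor$, and let $\mathcal V=\operatorname{span}(g,s^2g,\dots,s^{2p-2}g)$. Then $N_n(\mathcal V)=\binom{\nu+p}{p}$ for all $n\ge m+2p$. For $p=1$, this also holds for $n=m+1$.*

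*Proof.* Lemmas II.1 and III.1 give the upper bound. For the lower bound, define a linear map $e\mapsto W$ by
$$\operatorname{Im}\big(e(i\omega)\overline{g(i\omega)}\big)=\omega W(\omega^2).\tag{3}$$
It sends polynomials of degree at most $m+2p-1$ to polynomials of degree at most $m+p-1$. Its kernel is $\mathcal V$, because $g(s)$ and $g(-s)$ are coprime. By counting dimensions, it is onto.

*The case $n\ge m+2p$.* Choose $e$ with $W(x)=\prod_{l=1}^{m+p-1}(l-x)$, and let $d=s^{2p}g+\varepsilon e$. There are $\binom{\nu+p}{p}$ sequences $J$ of integers $1\le j_1<\dots<j_p\le m+p$ with $j_a\equiv a\pmod 2$. For each, put $y_a=j_a-\frac12$ and
$$P_J=g\prod_a(s^2+y_a)+\varepsilon e\ \in\ d+\mathcal V.$$
The zero of $P_J$ near $i\sqrt{y_a}$ has real part
$$\frac{\varepsilon}{\Gamma}\operatorname{Im}\frac eg(i\sqrt{y_a})+O(\varepsilon^2),$$
where $\Gamma$ is the derivative of $\prod_b(y_b-\omega^2)$ at $\sqrt{y_a}$. Now $\Gamma$ has sign $(-1)^a$, while $W(y_a)$ has sign $(-1)^{a-1}$. So every $P_J$ is stable for small $\varepsilon>0$.

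For $1\le l\le m+p-1$, the value of $(d+q)/g$ at $i\sqrt l$ is real, and its sign is constant on each component of $\mathcal H$. For $P_J$ this sign is $(-1)^{\#\{a:\,j_a\le l\}}$. These signs determine $J$, so the $P_J$ lie in different components.

To raise the order by one, replace $d$ by $(1+\varepsilon's)d$ with small $\varepsilon'>0$. The same gains remain stabilizing, since the new closed-loop zero is large and negative. The simple zeros $\sqrt l$ of $\operatorname{Im}(d/g)(i\omega)$ move only slightly, so the separating signs persist. This step can be repeated.

*The case $p=1$, $n=m+1$.* We may assume $m\ge2$. For $\tau\ge0$, apply a fixed linear right inverse of (3) to
$$W_\tau(x)=(x+\tau)^{m-2\nu}\prod_{j=1}^\nu(x-j\tau)^2,$$
and call the result $d_\tau$. It has degree $m+1$ and positive leading coefficient.

The function $G_\tau=d_\tau/g$ is analytic on the closed right half-plane, and $G_\tau(s)=cs+c_0+O(1/s)$ at infinity, with $c>0$ and $c_0$ real. Its imaginary part is nonnegative on both edges of the first quadrant. By the minimum principle it is positive inside, and consequently $G_\tau$ is nondecreasing on $[0,\infty)$. Hence a gain $k>-G_\tau(0)$ is stabilizing exactly when it differs from all the real numbers
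$$k_j=-G_\tau(i\sqrt{j\tau}),\qquad j=1,\dots,\nu.$$

Since $\operatorname{Im}G_0(i\omega)=O(\omega^3)$, we have $G_0'(0)=0$. Positivity in the quadrant then forces $G_0(s)=G_0(0)+c_2s^2+\cdots$ with $c_2>0$. So the rational function $x\mapsto\operatorname{Re}G_\tau(i\sqrt x)$ has negative derivative at $x=\tau=0$. By continuity, it is strictly decreasing on $[0,\nu\tau]$ for small $\tau>0$. Thus $-G_\tau(0)<k_1<\dots<k_\nu$, and there are $\nu+1$ stabilizing intervals. ∎

We can now settle the SISO case.

**Theorem III.4.** *Let $r\neq0$ have degree $m$ and $m_-$ zeros in $\mathbb H_-$. For every admissible $n$, in particular for every $n>m$,*
$$N_n(r)\le1+\nu(r)\le1+\lfloor m_-/2\rfloor.$$
*Moreover, $N_n(r)=1+\nu(r)$ if in addition $n\ge6\nu(r)$ or $r$ is stable.*

*Proof.* The inequalities follow from Lemmas III.1 and II.1, and Proposition III.3 covers stable $r$. If $\nu(r)=0$, any stable $d$ of degree $n$ gives one component.

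Otherwise, choose a positive set of $\nu=\nu(r)$ regular frequencies. On $\operatorname{span}(r)$ we have $\xi_\omega(kr)=k$ and $\eta_\omega=0$. Apply Proposition III.2 with
$$L=h=\nu,\qquad\psi_j=(k-j)^2-\tfrac18,\qquad\delta=\tfrac18,$$
on $0\le k\le\nu+1$. The gains $\varepsilon(j-\frac12)$, for $1\le j\le\nu+1$, are stabilizing. The gains $\varepsilon j$ between them are not. ∎

**Remark III.5.** Since $m_-\le n-1$, Theorem III.4 contains the bound $\lceil n/2\rceil$ of [1]. That bound can be attained only if $m_-\ge2\lceil n/2\rceil-2$, and it is attained for every stable numerator of degree $n-1$. The index carries more information than $m_-$. For example, $r(s)=g(s)g(-s)$ has index zero for every stable $g$.

### D. Connected components for systems with several outputs

When the numerators are not in phase, one positive frequency produces a parabolic boundary. Further poles supply straight boundaries, which cut the region along the parabola into many pieces.

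**Lemma III.6.** *Suppose that $r\in\mathcal V$ has a positive set $\{\omega_1,\dots,\omega_h\}$, $h\ge1$, for which the $2h$ functionals $\xi_{\omega_a},\eta_{\omega_a}$ are linearly independent. Let $N\ge1$ and $n\ge6(hN+4p)$. Then for some $d$ of degree $n$, the set $\mathcal H$ has at least $N^h$ bounded components. So does the set of $q\in\mathcal V$ for which $d+q$ has no zero in the open right half-plane.*

*Proof.* After a small change, the $\omega_a$ are regular. If $\xi_\omega(v)=\eta_\omega(v)=0$ for all regular $\omega$, then $v_1=0$ and $v_2\in\mathcal V_1$, so $v=0$. Hence there are regular $\theta_1,\dots,\theta_p$ for which
$$\|v\|=\max_b\big(|\xi_{\theta_b}(v)|+|\eta_{\theta_b}(v)|\big)$$
is a norm. For each $J=(j_1,\dots,j_h)\in\{1,\dots,N\}^h$, choose $v^J$ with
$$\xi_{\omega_a}(v^J)=j_a-\tfrac12,\qquad\eta_{\omega_a}(v^J)=\tfrac1{16}-(j_a-\tfrac12)^2.$$
Let $R=1+\max_J\|v^J\|$ and $\mathcal K=\{\|v\|\le R+1\}$. Let $\Psi$ be the minimum of the following $hN+4p$ functions:
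$$\eta_{\omega_a}+\xi_{\omega_a}^2\qquad(1\le a\le h),\tag{4}$$
$$-\eta_{\omega_a}-2l\,\xi_{\omega_a}+l^2-\tfrac18\qquad(1\le a\le h,\ 1\le l<N),\tag{5}$$
$$R\pm\eta_{\theta_b}\pm\xi_{\theta_b}\qquad(1\le b\le p).\tag{6}$$
The sum of (4) and (5) is $(\xi_{\omega_a}-l)^2-\frac18$. It follows that $\Psi(v^J)\ge\frac1{16}$, and that $\Psi\le-\frac1{16}$ on
$$\mathcal Z=\partial\mathcal K\ \cup\ \bigcup_{a=1}^h\bigcup_{l=1}^{N-1}\{v\in\mathcal K:\xi_{\omega_a}(v)=l\}.$$
The points $v^J$ lie in different bounded components of $\mathcal V\setminus\mathcal Z$.

Keeping $\mathcal K$ and $\mathcal Z$ fixed, move the frequency in each of the functions (5) and (6) slightly. We can make all $hN+4p$ frequencies distinct and regular while changing $\Psi$ by less than $\frac1{32}$ on $\mathcal K$. Now apply Proposition III.2 with $\delta=\frac1{32}$. The linear isomorphism $v\mapsto\varepsilon v_1+\varepsilon^2v_2$ sends each $v^J$ into $\mathcal H$. It sends each point of $\mathcal Z$ to a gain with an open right half-plane closed-loop zero. Both claims follow. ∎

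**Theorem III.7.** *Let $\mathcal V$ have dimension $p$ and index $\nu$, and let $n$ be admissible.*

*(a) If $\nu=0$, then $\mathcal H$ is convex for every $d$.*

*(b) If $\mathcal V$ is in phase, then $N_n(\mathcal V)\le\binom{\nu+p}{p}$.*

*(c) In every other case, $N_n(\mathcal V)\ge\lfloor n/6\rfloor-4p$.*

*Thus $N_n(\mathcal V)$ is bounded in $n$ if and only if $\nu=0$ or $\mathcal V$ is in phase.*

*Proof.* In case (a), Theorem III.4 shows that the intersection of $\mathcal H$ with any line is an interval or is empty. Part (b) is Lemma III.1.

For (c), take $r\in\mathcal V$ with $\nu(r)\ge1$. Since $\mathcal V$ is not in phase, there is a nonzero $v\in\mathcal V_2$, and $\eta_\omega(v)$ is a nonzero rational function of $\omega$. Inequality (1) holds on a nonempty open set, so it holds at some $\omega$ with $\eta_\omega(v)\ne0$. As $\xi_\omega(r)=1$ and $\eta_\omega(r)=0$, the two functionals are independent. Apply Lemma III.6 with $h=1$ and $N=\lfloor n/6\rfloor-4p$, if this number is positive. ∎

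**Corollary III.8.** *Let $r$ be any polynomial with $r(0)\ne0$, for instance $r=1$, and let $n\ge\deg r+3$. There is a plant $r/d_1$ of order $n-1$ whose set of stabilizing PID gains has at least $\lfloor n/6\rfloor-12$ components.*

*Proof.* The closed-loop polynomial is $sd_1+(k_I+k_Ps+k_Ds^2)r$. The space $\mathcal V=\operatorname{span}(r,sr,s^2r)$ is not in phase. Choose $\omega>0$ with $r(i\omega)\ne0$. The member $(s^2+as+\omega^2)r$ has phase derivative $\phi_r'(\omega)+2/a$ at $\omega$, so it satisfies (1) for small $a>0$.

Take $d$ from Theorem III.7(c). Subtracting a constant multiple of $r$ brings it to the form $sd_1$ and only translates $\mathcal H$. ∎

Following [13], a monic polynomial is *weakly Hurwitz* if it has no zero in the open right half-plane. The next corollary answers the question on connectedness raised there.

**Corollary III.9.** *Let $p\ge3$, $h=\lfloor(p+1)/4\rfloor$ and $n\ge24p$. There are real numbers $a_1,\dots,a_{n-p}$ such that the weakly Hurwitz polynomials $s^n+a_1s^{n-1}+\dots+a_n$ with these first coefficients form at least*
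$$\Big\lfloor\frac{n-24p}{6h}\Big\rfloor^{h}$$
*connected components. The same holds for the stable polynomials among them.*

*Proof.* Let $\mathcal V$ consist of all polynomials of degree less than $p$, and let $r=(s+1)^{2h}$. By Lemma II.1, any $h$ distinct frequencies $\omega_a$ form a positive set.

The space $\mathcal V_1$ contains $s^{2l}r$ for $0\le l<h$, so the $\xi_{\omega_a}$ are independent on $\mathcal V_1$. Real polynomials of degree less than $2h$ take arbitrary complex values at the points $i\omega_a$, so the $\eta_{\omega_a}$ are independent on $\mathcal V_2$. Apply Lemma III.6 and divide by the leading coefficient of $d$. ∎

For $p\le2$, the stable polynomials in such a slice form a convex set, by Lemma II.1 and Theorem III.7(a). For $p=3$, they can be disconnected at much lower orders than the corollary requires.

**Example 1.** Let
$$O(x)=(1-x)(3-x)(4-x)(5-x)(6-x)(7-x)(9-x),$$
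$$E(x)=O(x)\Big(640+\frac{600}{x-1}+\frac3{x-4}+\frac2{x-5}+\frac{324}{x-9}\Big),$$
and let $d(s)=E(-s^2)+sO(-s^2)$, which has degree $15$. We show that the gains for which $d+k_0+k_1s+k_2s^2$ is stable form a disconnected set.

For small $k_1$, let $o_1<\dots<o_7$ be the zeros of $O+k_1$, and put $o_0=0$. By the Hermite–Biehler theorem, stability is equivalent to
$$(-1)^j\big(E(o_j)+k_0-k_2o_j\big)>0,\qquad j=0,\dots,7.\tag{7}$$
At $k=0$ these inequalities hold for $j=0,1,3,4,7$, and $E$ vanishes at $(o_2,o_5,o_6)=(3,6,7)$. An affine function cannot have the signs $+,-,+$ at these points. So no gain with $k_1=0$ is stabilizing.

Put $T(x)=(x-o_2)(x-o_5)(x-o_6)$. The second divided difference of $E$ at $o_2,o_5,o_6$ equals
$$k_1\Big(\frac{600}{T(1)}+\frac3{T(4)}+\frac2{T(5)}+\frac{324}{T(9)}\Big).$$
At $k_1=0$ the four terms are $-10,\frac12,\frac12,9$. The derivatives of $o_2,o_5,o_6$ with respect to $k_1$ are $-\frac1{288},\frac1{90},-\frac1{288}$. The four terms therefore have logarithmic derivatives $(1,-85,-120,15)/10800$, and the divided difference is $k_1^2/480+O(k_1^3)$.

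This is positive for small $k_1\ne0$. Hence some $k_0,k_2=O(k_1)$ satisfy (7) for $j=2,5,6$, and the other five inequalities persist. There are thus stabilizing gains on both sides of the plane $k_1=0$.

## IV. Components of the Set of Schur Stabilizing Gains

For a discrete-time system, $d$ is monic of degree $n$, the members of $\mathcal V$ have lower degree, and
$$\mathcal S=\{q\in\mathcal V:\ d+q\text{ has all its zeros in the open unit disk }\mathbb D\}.$$
Consider the linear automorphism
$$\tilde q(s)=(1-s)^n\,q\Big(\frac{1+s}{1-s}\Big)$$
of the polynomials of degree at most $n$. It matches the zeros of $q$ in $\mathbb D$ with those of $\tilde q$ in $\mathbb H_-$. Also, $\tilde q(1)$ is $2^n$ times the coefficient of $z^n$ in $q$.

**Observation IV.1.** *The order $n$ is admissible for $\tilde{\mathcal V}$, and the largest number of components of $\mathcal S$ over all monic $d$ of degree $n$ is $N_n(\tilde{\mathcal V})$.*

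*Proof.* Members of $\tilde{\mathcal V}$ vanish at $1$, which gives admissibility. The map $q\mapsto\tilde q$ carries $\mathcal S$ onto $\mathcal H_n(\tilde d,\tilde{\mathcal V})$. Conversely, if $\mathcal H_n(D,\tilde{\mathcal V})$ is nonempty, then $D(1)>0$. So $D$ is a positive multiple of $\tilde d$ for some monic $d$ of degree $n$. ∎

The space $\tilde{\mathcal V}$ depends on $n$, because zeros at infinity become right half-plane zeros. This accounts for part (b) below, which has no continuous-time analogue.

**Theorem IV.2.** *Let $r\neq0$ have degree $m<n$ and zeros $z_1,\dots,z_m$, of which $m_-$ lie in $\mathbb D$.*

*(a) For the SISO system $r/d$, the set $\mathcal S$ has at most $1+\nu(\tilde r)\le1+\lfloor m_-/2\rfloor$ components. If $n\ge3m$, some $d$ gives exactly $1+\nu(\tilde r)$.*

*(b) For the same system, $\mathcal S$ is an interval or is empty whenever*
$$n\ \ge\ m-m_-+\sum_{|z_j|<1}\frac2{1-|z_j|}.$$

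*(c) For $\mathcal V=\operatorname{span}(r,zr,z^2r)$ and $n\ge m+3$, some $d$ gives at least $\lfloor n/6\rfloor-12$ components.*

*Proof.* Part (a) follows from Observation IV.1 and Theorem III.4.

For (b), put $\theta=2\arctan\omega$, so that $\phi_{\tilde r}(\omega)=\arg r(e^{i\theta})-n\theta/2$. Its derivative with respect to $\theta$ is
$$\sum_j\operatorname{Re}\frac1{1-z_je^{-i\theta}}-\frac n2.$$
Each summand is at most $1/(1-|z_j|)$ if $|z_j|<1$, and at most $\frac12$ otherwise. Under the stated condition the derivative is nonpositive, so (1) never holds and $\nu(\tilde r)=0$.

For (c), the space $\tilde{\mathcal V}$ consists of one fixed polynomial multiplied by all polynomials of degree at most two. As in Corollary III.8, it is not in phase and has positive index. Theorem III.7(c) applies. ∎

## V. Conclusion

For a continuous-time SISO system with prescribed numerator $r$, the bound $\lceil n/2\rceil$ can be lowered to $1+\nu(r)$, and no further once $n\ge6\nu(r)$. For a single-input system with several outputs, a bound independent of the order exists exactly when the numerator space is in phase or has index zero. In all other cases the poles alone can create arbitrarily many components, even for PID control of a plant with no zeros.

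Three quantities are not determined here. The first is $N_n(r)$ for a general numerator at orders below $6\nu(r)$. The second is the exact maximum for a general in-phase space with $p\ge2$. The third is the true growth rate in Theorem III.7(c), for which we have proved only lower bounds.
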